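# THE BEST MEAN-ENERGY RATE FOR ANNEALING DIFFUSIONS WITH ARBITRARY DETERMINISTIC SCHEDULES

Claude

*Autonomous unpublished manuscript*

We study how fast $E[V(X_t)]-\inf V$ can decrease, at all large times, for $dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t$, where $\sigma$ is any nonzero deterministic schedule. The potential is smooth and confining, with bounded Hessian, finitely many critical points and a nonglobal local minimum. Its global minimum is unique, satisfies a Łojasiewicz inequality and has order of vanishing $m$. We prove that the best rate is $(\ln t)^{-m/2}$. Thus Márquez's rate $1/\ln t$ is unimprovable in order when $m=2$, and noise pulses improve it when $m>2$. We identify the best constant for a class of double wells. For a one-dimensional Morse double well, logarithmic cooling is optimal if and only if the curvature between the nonglobal minimum and the barrier never exceeds the curvature at the global minimum.

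## 1. Introduction

Let $V$ be a function on $\mathbb R^d$ with $\inf V=0$, and let

$$dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t, \tag{1}$$

where $B$ is a Brownian motion and $X_0$ is deterministic. For $\sigma^2(t)\sim c/\ln t$ with $c$ above a critical constant $\Lambda$, Márquez [11] showed under regularity conditions that $V(X_t)$ is of order $1/\ln t$, and he suggested looking for accelerations. We determine how much acceleration the choice of $\sigma$ can provide.

A *schedule* is any locally bounded Borel function $\sigma\ge0$ that is not almost everywhere zero. It need not be monotone. The results, stated precisely in Section 1.2, are of two kinds.

*Optimal order.* Under A1 below, if $V$ vanishes to order $m$ at its global minimum, the best bound on $E[V(X_t)]$ valid for all large $t$ has order $(\ln t)^{-m/2}$.

*Optimal constant.* For a class of double wells, the constant is given by a deterministic escape problem. It can be arbitrarily smaller than the constant of logarithmic cooling, even when $m=2$.

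The following assumptions hold throughout.

**A1** (Assumptions on the potential). $V$ is $C^\infty$ and:

(i) $\|D^2V\|\le K$, and $\langle x,\nabla V(x)\rangle\ge c_0|x|^2$ for large $|x|$, with $c_0>0$;

(ii) $V(0)=0$, $V>0$ elsewhere, and $V$ has finitely many critical points;

(iii) $V$ has a *trap*, that is, a local minimum other than $0$;

(iv) $|\nabla V(x)|\ge|x|^q$ near $0$, for some $q\ge2$.

REMARK 1. Given (ii), part (iv) holds if $D^2V(0)$ is invertible or, by Łojasiewicz's inequality, if $V$ is analytic near $0$. It implies that the Taylor series at $0$ has a first nonzero homogeneous term $P$. This term is nonnegative, and its degree $m$ is even.

*Symbols.* The flow of $-\nabla V$ is $\Phi_t$, and $\mathcal A(z)$ is the open basin of attraction of a local minimum $z$. Balls $B(x,r)$ are closed. We set $H=D^2V(0)$ and $\kappa=E[P(Z)]$, where $Z$ is a standard Gaussian vector. The letter $\mathscr C$ denotes a positive constant that may vary from line to line.

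### 1.1. Previous results

**1.1.1. Logarithmic cooling.** Convergence above a critical cooling constant, and its failure for faster logarithmic cooling, go back to [4, 8, 13]. Let $\sigma_c^2(t)=c/\ln(t+t_0)$, with $c>\Lambda$ and $t_0$ large, and let $H$ be invertible. Theorems 1 and 3 of [11] give, for each small $r>0$ and some $\alpha>0$,

$$\mathbb P(V(X_t)\ge r)=O(t^{-\alpha}),\qquad 4\sigma_c^{-2}(t)V(X_t)\Rightarrow\chi^2(d). \tag{2}$$

Theorem 2 there gives $E[V(X_t)]=O(1/\ln t)$. Tang and Zhou [14] give explicit tail exponents for Morse potentials, and Pelletier [12] treats discrete time. Bras [2] studies Gibbs measures at degenerate minima. Wang and Zhu [15] show, under hypotheses of mixing within wells, that the mean energy under logarithmic cooling still has order $1/\ln t$ for singular minimizers. These rates all concern regular decreasing schedules.

**1.1.2. Other schedules.** Catoni [3] optimizes the cooling for a prescribed final time on finite spaces. Switching the noise on and off is the intermittent diffusion of Chow, Yang and Zhou [5], and our construction uses their idea. Related alternations of exploration and descent appear in [1, 9]. Getfert and Reimann [7] study the effect of a temporary heating on escape rates. We know of no earlier determination of the best mean-energy rate over all schedules.

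### 1.2. Statement of the results

Set

$$R(\sigma)=\limsup_{t\to\infty}\,(\ln t)^{m/2}E[V(X_t)],\qquad R_*=\inf_\sigma R(\sigma).$$

The global well forgets past noise according to the kernel

$$k(t)=\frac{\operatorname{tr}(He^{-2tH})}{\operatorname{tr}H}\quad\text{if }m=2,\qquad k(t)=1\quad\text{if }m>2.$$

It is positive and nonincreasing, and $k(0)=1$.

A *profile* is a bounded Borel function $a\ge0$ on some interval $[0,L]$, extended by zero. Put $\|a\|_k=\sup_t\int_0^tk(t-s)a(s)\,ds$. An *$a$-path* is a solution on $[0,L]$ of

$$\dot\varphi=-\nabla V(\varphi)+\sqrt a\,u, \tag{3}$$

and its *cost* is $I(u)=\frac12\int_0^L|u|^2$. For a local minimum $z$, define

$$\Gamma(z)=\inf\{I(u):\ L>0,\ \|a\|_k\le1,\ \varphi(0)=z,\ \varphi(L)\notin\mathcal A(z)\}.$$

The pairs $(a,u)$ and $(a/b,\sqrt b\,u)$ give the same path. Hence any escape from $z$ satisfies $\|a\|_kI(u)\ge\Gamma(z)$.

Some results need further assumptions.

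**A2** (Double well). $V$ has exactly three critical points: $0$, a trap $z$ and a point $\xi$. The last two are nondegenerate.

The boundaries of $\mathcal A(0)$ and $\mathcal A(z)$ are then nonempty, closed and invariant, so their points flow to $\xi$. Thus $\xi$ is a saddle lying on both boundaries, and $V\ge V(\xi)$ on both. The stable manifold of $\xi$ has measure zero, so $\mathcal A(0)\cup\mathcal A(z)$ is dense. Here $\Lambda=2(V(\xi)-V(z))$.

**A3** (Shape of the global minimum). Either $m=2$, or $P$ is convex and vanishes only at $0$.

Let $\kappa_0=\kappa$ under A3. Otherwise let $\kappa_0$ be the infimum of $E[Q(Z)]$ over polynomials $Q\ge0$ with $\deg(Q-P)<m$. This is positive, since $Q\mapsto E|Q(Z)|$ is a norm on the polynomials of degree at most $m$.

**1.2.1. Optimal order.**

THEOREM 1. *Under A1,*

$$0<\kappa_0\max_{z\ \mathrm{trap}}\Gamma(z)^{m/2}\le R_*<\infty.$$

*Moreover, no schedule makes $(\ln t)^{m/2}V(X_t)$ tend to $0$ in probability.*

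PROPOSITION 1. *Under A1, if $P$ vanishes only at $0$, every nonincreasing schedule satisfies $\limsup_{t\to\infty}(\ln t)E[V(X_t)]>0$.*

For such potentials with $m>2$, monotonicity therefore costs a power of $\ln t$.

**1.2.2. Optimal constants.**

THEOREM 2. *Under A1–A3, if $\Gamma(z)<\Gamma(0)$, then $R_*=\kappa\,\Gamma(z)^{m/2}$.*

THEOREM 3 (Curvature criterion). *Assume A1 and A2, and let $H$ be invertible, with extreme eigenvalues $\lambda_-\le\lambda_+$. Then $\inf_{c>\Lambda}R(\sigma_c)=d\Lambda/4$, and the following hold.*

(a) *If $V$ agrees on $\mathcal A(z)\cap\{V<V(\xi)\}$ with a $C^2$ function on $\mathbb R^d$ whose Hessian is at most $\lambda_-\mathrm{Id}$, then $R_*=d\Lambda/4$.*

(b) *If $\langle D^2V\,\nabla V,\nabla V\rangle>\lambda_+|\nabla V|^2$ somewhere on a flow line from $\xi$ to $z$, then $R_*<d\Lambda/4$.*

(c) *If $d=1$, then $R_*=\Lambda/4$ if and only if $V''\le V''(0)$ between $\xi$ and $z$.*

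COROLLARY 1. *Assume A1 and A2 with $d=1$ and $0<\xi<z$, and let $w=z-\xi$.*

(a) *If $P(x)=bx^m$ with $m\ge4$, and $w<\xi$, then $R_*=b\,(m-1)!!\,(w^2/2)^{m/2}$.*

(b) *If $m=2$ and $V''\le V''(0)$ on $[0,\xi]$, then $R_*\le V''(0)w^2/4$.*

REMARK 2. In (a), the constant depends on the width of the trap and not on its depth. For example, $V'(x)=x^3(x-2)(x-3)/(1+x^4)$ gives

$$\inf_\sigma\limsup_{t\to\infty}(\ln t)^2E[V(X_t)]=9/8,$$

while no nonincreasing schedule achieves $o(1/\ln t)$. In (b), narrowing the trap at fixed depth makes $R_*/\Lambda$ arbitrarily small.

**1.2.3. Comments.** The quantity $R(\sigma)$ measures a guarantee at all large times, as does Theorem 2 of [11]. The error can be much smaller at selected times, and feedback rules are not covered. Our schedules depend on $V$, as does the condition $c>\Lambda$. Outside Theorem 2 and the equality cases of Theorem 3, we determine the order but not the constant.

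## 2. Proof of the lower bounds

Section 2.1 collects elementary estimates. Section 2.2 shows that too little noise leaves the process in a trap, and Section 2.3 shows that more noise is visible in the energy. Section 2.4 combines the two.

### 2.1. Preliminary estimates

If $y_i(t)=x_i-\int_0^t\nabla V(y_i)\,ds+g_i(t)$ for $i=1,2$, Gronwall's lemma gives

$$\sup_{[0,T]}|y_1-y_2|\le e^{KT}\Big(|x_1-x_2|+\sup_{[0,T]}|g_1-g_2|\Big). \tag{4}$$

Since $V\ge0$, we have $|\nabla V|^2\le2KV$, so $\sqrt V$ is Lipschitz. Also $V\le K|x|^2/2$ and $V\le\mathscr C|x|^m$. By A1(i), $|\nabla V|^2\ge c_1(V-b_0)$ for some $b_0,c_1>0$, whence

$$V(\Phi_tx)\le b_0+e^{-c_1t}V(x). \tag{5}$$

Every flow line converges to a critical point. Each local minimum is stable and attracts compact subsets of its basin uniformly. At $0$ the attraction is at least polynomially fast, because A1(iv) gives $|\nabla V|^2\ge V^q/\mathscr C$ and $|x|^{2q}\le2KV$ near $0$.

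If $\|a\|_k\le1$ and $\Delta$ is an interval of length $T$, then

$$\int_\Delta a\le\frac1{k(T)},\qquad \int_\Delta\sqrt a\,|u|\le\Big(\frac1{k(T)}\int_\Delta|u|^2\Big)^{1/2}. \tag{6}$$

For any profile, write $A(t)=\int_0^ta$. If $A(L)>0$, then

$$\varphi(t)=\Phi_t\Big(x+\frac{A(t)}{A(L)}(y-x)\Big) \tag{7}$$

is an $a$-path from $x$ to $\Phi_Ly$, of cost at most $e^{2KL}|y-x|^2/(2A(L))$. Taking $L$ small, we can move from $x$ to any $x'$ with a profile of mass $\theta$, at cost at most $|x'-x|^2/(2\theta)+o(1)$. We call this a *kick*. Placing a kick before or after another profile increases $\|\cdot\|_k$ by at most $\theta$.

LEMMA 1. *Let $X$ solve (1) on $[0,L]$ with $\sigma^2=\varepsilon a$ and $X_0=x$.*

(a) *Fix $L,A_0,\delta>0$ and $0<\gamma<\gamma'$. For small $\varepsilon$, uniformly in $x$ and in profiles of mass at most $A_0$, the following has probability at least $1-e^{-\gamma/\varepsilon}$: $X$ stays within $\delta$ of some $a$-path from $x$ of cost at most $\gamma'$.*

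(b) *Fix $a$, a compact set $C$ and an open set $O$. Suppose that from each $x\in C$ some $a$-path of cost less than $\gamma$ ends in $O$. Then, for some compact $C'\subset O$, the quantity $\inf_{x\in C}\mathbb P_x(X_L\in C')$ is positive for all $\varepsilon$, and is at least $e^{-\gamma/\varepsilon}$ for small $\varepsilon$.*

PROOF. The process $\int_0^\cdot\sigma\,dB$ has the law of $\sqrt\varepsilon\,W\circ A$, where $W$ is a Brownian motion. If $h(0)=0$ and $h$ has finite energy $\frac12\int|\dot h|^2$, then $h\circ A=\int_0^\cdot\sqrt a\,u$ with $u=\sqrt a\,\dot h\circ A$, and $I(u)$ is at most that energy. Conversely, every $\int_0^\cdot\sqrt a\,u$ equals $h\circ A$ for some $h$ of energy at most $I(u)$.

We use Schilder's theorem ([6], Chapter 3, Section 2) on a fixed interval. For any $\delta'>0$ and small $\varepsilon$, the path $\sqrt\varepsilon W$ is within $\delta'$ of the set of functions of energy at most $\gamma'$ with probability at least $1-e^{-\gamma/\varepsilon}$. It is within $\delta'$ of a given function of energy less than $\gamma$ with probability at least $e^{-\gamma/\varepsilon}$. The latter probability is positive for every $\varepsilon$.

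Part (a) now follows from (4). Part (b) follows from (4) and a finite covering of $C$ by small balls. □

LEMMA 2. *For every local minimum $z$, $\;0<\Gamma(z)\le\frac12\operatorname{dist}(z,\mathcal A(z)^c)^2$.*

PROOF. A kick of mass $1$ gives the upper bound. For the lower bound, choose $0<r<\rho$ and $T$ such that $B(z,2\rho)\subset\mathcal A(z)$, the flow from $B(z,r)$ stays in $B(z,\rho)$, and $\Phi_TB(z,r)\subset B(z,r/2)$.

Suppose that $\|a\|_k\le1$ and that the cost is below a small constant. By (4) and (6), on each interval $[jT,(j+1)T]$ the path stays within $r/2$ of the flow started at $\varphi(jT)$. By induction, a path from $z$ never leaves $B(z,2\rho)$. □

### 2.2. Trapping under an arbitrary schedule

Put

$$v_T(t)=\int_{t-T}^tk(t-s)\sigma^2(s)\,ds.$$

LEMMA 3. *Let $z$ be a trap. If $\sup_T\limsup_{t\to\infty}v_T(t)\ln t<\Gamma(z)$, then with positive probability $X_t\in\mathcal A(z)$ for all large $t$. In particular, $X_t$ does not tend to $0$ in probability.*

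PROOF. Choose $c<\gamma<\gamma'<\Gamma(z)$, with $c$ larger than the supremum. Choose $\theta,r>0$ with

$$(1+2\theta)(\gamma'+r^2/\theta)<\Gamma(z).$$

Call a path *cheap* if it starts in $B(z,r)$, has $\|a\|_k\le1$ and costs at most $\gamma'$.

STEP 1. Cheap paths of any duration lie in a fixed compact set $C\subset\mathcal A(z)$.

They stay at distance more than $r$ from $\mathcal A(z)^c$. Otherwise, adding a kick of mass $\theta$ at each end would contradict the definition of $\Gamma(z)$. They are uniformly bounded by (6), since $\ell=(1+|\varphi|^2)^{1/2}$ satisfies $\dot\ell\le-c_0\ell+\mathscr C+\sqrt a|u|$.

STEP 2. Choose an integer $T_1\ge1$ with $\Phi_{T_1}C\subset B(z,r/4)$, and let $T=MT_1$ for a large integer $M$. A cheap path on $[0,T]$ spends at most $\gamma'/M$ on one of the intervals $[(j-1)T_1,jT_1]$. By (4) and (6), it then satisfies $\varphi(jT_1)\in B(z,r/2)$.

STEP 3. For a large integer $n$, put $\varepsilon=c/\ln n$. The profile $a=\sigma^2(n+\cdot)/\varepsilon$ on $[0,T]$ has $\|a\|_k\le1$. Apply Lemma 1(a) with $\delta=r/2$. Given $X_n\in B(z,r)$, with probability at least $1-n^{-\gamma/c}$ the process stays in $\mathcal A(z)$ on $[n,n+T]$ and is in $B(z,r)$ at one of the times $n+1,\dots,n+T$.

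Take $n_0$ large, with $\sum_{n\ge n_0}n^{-\gamma/c}<1/2$ and $\int_0^{n_0}\sigma^2>0$. Given $X_{n_0}\in B(z,r)$, the process remains in $\mathcal A(z)$ forever with probability at least $1/2$. Finally, $\mathbb P(X_{n_0}\in B(z,r))>0$, by (7) with $y=z$ and Lemma 1(b). □

### 2.3. The energy produced by recent noise

LEMMA 4. *Let $X^n$ solve (1) on $[0,T]$, from $x_n\to0$, with schedules $\sigma_n$ such that $0<e_n=\int_0^T\sigma_n^2\to0$. Put*

$$D^n_t=X^n_t-\Phi_tx_n,\qquad G^n_t=\int_0^te^{-(t-s)H}\sigma_n(s)\,dB_s.$$

*Then $e_n^{-1/2}\sup|D^n|$ is bounded in every $L^p$, and $e_n^{-1/2}\sup|D^n-G^n|\to0$ in probability. Moreover,*

$$E[P(G^n_t)]=\kappa\Big(\int_0^tk(t-s)\sigma_n^2(s)\,ds\Big)^{m/2}. \tag{8}$$

PROOF. The first claim follows from (4). Thus $X^n$ and $\Phi_\cdot x_n$ tend to $0$ uniformly, in probability. It follows that $\nabla V(X^n_t)-\nabla V(\Phi_tx_n)=(H+o(1))D^n_t$, uniformly in probability. Gronwall's lemma, applied to $D^n-G^n$, gives the second claim.

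For $m=2$, both sides of (8) equal $\frac12\int_0^t\operatorname{tr}(He^{-2(t-s)H})\sigma_n^2(s)\,ds$. For $m>2$, we have $H=0$ and (8) follows from homogeneity. □

LEMMA 5. *For $T,\delta>0$ there is $r>0$ such that, whenever $|X_0|\le r$ and $0<\int_0^T\sigma^2\le r$,*

$$E\big[\min\{v_T(T)^{-m/2}V(X_T),\,1/r\}\big]\ge\kappa_0-\delta.$$

PROOF. Suppose that this fails for each $r=1/n$. Use the notation of Lemma 4, write $v_n$ for the corresponding value of $v_T(T)$, and put $y_n=\Phi_Tx_n$. We pass to subsequences freely.

Since $k(T)e_n\le v_n\le e_n$, the vector $D^n_T/\sqrt{v_n}$ converges in law to a nondegenerate centered Gaussian vector $G$. By (8), $E[P(G)]=\kappa$. If $m>2$, then $G$ is standard. Taylor's formula at $y_n$ gives

$$v_n^{-m/2}V(y_n+\sqrt{v_n}\,x)=Q_n(x)+o(1)$$

locally uniformly in $x$, for polynomials $Q_n$ with $\deg(Q_n-P)<m$.

If $\|Q_n\|\to\infty$, then $Q_n/\|Q_n\|$ converges to a nonzero nonnegative polynomial, which is almost surely positive at $G$. Then $v_n^{-m/2}V(X^n_T)\to\infty$ in probability, a contradiction.

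Hence $Q_n\to Q\ge0$ and $v_n^{-m/2}V(X_T^n)\Rightarrow Q(G)$. Fatou's lemma gives $E[Q(G)]\le\kappa_0-\delta$. This is impossible in each of the three cases.

- If A3 fails, it contradicts the definition of $\kappa_0$.
- If $m=2$, then $E[Q(G)]=Q(0)+\kappa\ge\kappa$.
- If $m>2$ and A3 holds, then $V\ge|x|^m/\mathscr C$ near $0$. As $Q_n(0)$ is bounded, we may assume $y_n/\sqrt{v_n}\to y$, so $Q=P(y+\cdot)$. Convexity and evenness give $E[P(y+Z)]\ge E[P(Z)]=\kappa$. □

### 2.4. Proof of the lower bounds in Theorem 1

We may assume that $X_t\to0$ in probability, since otherwise both claims are immediate.

STEP 1. For each $T$, $\int_{t-T}^t\sigma^2\to0$.

Let $e^{Kh}=5/4$, $M_s=\int_t^{t+s}\sigma\,dB$ and $b^2=\int_t^{t+h}\sigma^2$. Since $|\nabla V(x)|\le K|x|$,

$$|X_{t+h}-X_t-M_h|\le\tfrac14\Big(|X_t|+\sup_{[0,h]}|M|\Big).$$

The event $\{|M_h|\ge b,\ \sup_{[0,h]}|M|\le2b\}$ has probability bounded below by a positive constant depending only on $d$. On this event, $|X_{t+h}|+\frac54|X_t|\ge b/2$. Hence $b\to0$.

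STEP 2. Apply Lemma 5 conditionally on $X_{t-T}$, with $\delta<\kappa_0/2$. For all large $t$ with $v_T(t)>0$,

$$E\big[\min\{v_T(t)^{-m/2}V(X_t),\,1/r\}\big]\ge\kappa_0-2\delta. \tag{9}$$

Thus $\limsup_tv_T(t)\ln t\le(R(\sigma)/\kappa_0)^{2/m}$ for every $T$. By Lemmas 3 and 2, $R(\sigma)\ge\kappa_0\Gamma(z)^{m/2}>0$ for every trap $z$.

If $(\ln t)^{m/2}V(X_t)\to0$ in probability, then (9) and bounded convergence force $v_T(t)\ln t\to0$ for every $T$. This contradicts Lemma 3. □

### 2.5. Proof of Proposition 1

The hypotheses give $\langle x,\nabla V\rangle\le\mathscr CV$ and $|x|^2\le\mathscr C(1+V)$. Suppose that $E[V(X_t)]=o(1/\ln t)$. By Itô's formula,

$$d\cdot\int_0^t\sigma^2(s)\,ds=E|X_t|^2-|X_0|^2+2\int_0^tE\langle X_s,\nabla V(X_s)\rangle\,ds=o(t/\ln t).$$

By monotonicity, $\sigma^2(t)=o(1/\ln t)$. This contradicts Lemma 3. □

## 3. Proof of the upper bounds

Section 3.1 defines the schedules and reduces the problem to finding the global well. Section 3.2 treats general landscapes, and Section 3.3 treats double wells with the sharp constant.

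### 3.1. Pulsed schedules

Fix $c>0$ and a profile $a$ on $[0,L]$ with positive mass. For $n\ge3$, put

$$\varepsilon_n=c/\ln n,\qquad \rho_n=e^{\sqrt{\ln n}},\qquad t_3=0,\qquad t_{n+1}=t_n+L+\rho_n,$$

and define

$$\sigma^2(t)=\varepsilon_n\,a(t-t_n),\qquad t_n\le t<t_{n+1}. \tag{10}$$

Each pulse is followed by a noiseless rest of length $\rho_n$. We have $\ln t_n\sim\ln n$, while $\rho_n$ grows faster than any power of $\ln n$. Write $Y_n=X_{t_n}$. By the polynomial attraction at $0$, for each compact $C\subset\mathcal A(0)$ and all large $n$,

$$X_{t_n+L}\in C\quad\Longrightarrow\quad|Y_{n+1}|\le\varepsilon_{n+1}. \tag{11}$$

Put $p_n=\mathbb P(|Y_n|>\varepsilon_n)$ and $C_0=\{V\le b_0+1\}$.

LEMMA 6. *The probability $\mathbb P(Y_n\notin C_0)$ decays faster than any power of $n$. If $p_n=O(n^{-\alpha})$ for some $\alpha>0$, then $R(\sigma)\le\kappa(c\|a\|_k)^{m/2}$.*

PROOF. Let $\mu_n=\|\sqrt{V(Y_n)}\|_{L^4}$. The function $\sqrt V$ is Lipschitz and decreases along the flow. So (4) gives $\|\sqrt{V(X_t)}\|_{L^4}\le\mu_n+\mathscr C$ on $[t_n,t_{n+1}]$. By (5),

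$$\mu_{n+1}\le\sqrt{b_0}+e^{-c_1\rho_n/2}(\mu_n+\mathscr C).$$

Hence $\sup_tE[V(X_t)^2]<\infty$. By (5) and Markov's inequality, $\mathbb P(Y_{n+1}\notin C_0)\le\mathscr Ce^{-c_1\rho_n}$.

For $t\in[t_n,t_n+L]$, the event $\{|Y_n|>\varepsilon_n\}$ contributes $O(\sqrt{p_n})$ to $E[V(X_t)]$. On its complement the starting point is $o(\sqrt{\varepsilon_n})$. We have $V=P+o(|x|^m)$ at $0$ and $V\le\mathscr C|x|^m$ everywhere. Lemma 4 and uniform integrability therefore bound the conditional mean of $V(X_t)$ by

$$\big(\kappa\|a\|_k^{m/2}+o(1)\big)\varepsilon_n^{m/2},$$

uniformly in $t$ and in the starting point. During the rest, $V(X_t)$ does not increase. □

### 3.2. Proof that $R_*<\infty$

We take $a=\mathbf 1_{[0,L]}$ with $L$ large. The rests destroy reversibility, so we must show that the global well is still selected. Following the approach of [6], we record visits to neighborhoods of the local minima. We then balance the crossings of cuts between them.

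Let $z_0=0,z_1,\dots,z_p$ be the local minima, and put $V_i=V(z_i)$. Let $2h_0$ be the smallest positive critical value. Then $\{V\le h_0\}\subset\mathcal A(0)$, and $V_i\ge2h_0$ for $i\ge1$.

STEP 1 (Cuts). Let $J(x,y)$ be the infimum of $\frac12\int|\dot\varphi+\nabla V(\varphi)|^2$ over paths of any duration from $x$ to $y$. It satisfies the triangle inequality. It is continuous, since unit-speed segments give $J(x,y)\le\mathscr C|x-y|$ locally. Reversing time gives

$$J(y,x)=J(x,y)+2(V(x)-V(y)).$$

The closed set $F_i=\{x:J(x,z_i)=0\}$ contains $\mathcal A(z_i)$, and these sets cover $\mathbb R^d$. Indeed, every point reaches a critical point at zero cost. A critical point that is not a local minimum is a limit of points with smaller $V$. Induction on the critical values gives the claim.

For nonempty $S\subset\{1,\dots,p\}$, let $S^c=\{0,\dots,p\}\setminus S$ and $F_S=\bigcup_{i\in S}F_i$. By connectedness, every continuous path from $F_{S^c}$ to $F_S$ meets $F_S\cap F_{S^c}$. Let $h_S$ be the minimum of $V$ on this intersection. It is attained at some $y\in F_{i(S)}\cap F_{j(S)}$, with $i(S)\in S$ and $j(S)\in S^c$. Passing through $y$ gives

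$$J(z_{i(S)},z_{j(S)})\le2(h_S-V_{i(S)}).$$

Put $\bar h=\max_Sh_S\ge2h_0$ and $c=2\bar h+1$.

STEP 2 (Choice of the pulse). Fix a small $\eta>0$. Below, the constants in $O(\eta)$ depend only on $V$. The open sets $U_i=\mathcal A(z_i)\cap\{V<V_i+\eta\}$ are forward invariant and relatively compact in their basins. Write $U$ for their union and $U_S=\bigcup_{i\in S}U_i$.

Choose $L$ so large that the following hold for $a=\mathbf 1_{[0,L]}$:

- from each point of $C_0$, an $a$-path of cost less than $\eta$ ends in $U$;
- for each $S$, from each point of $\overline{U}_{i(S)}$, an $a$-path of cost less than $2(h_S-V_{i(S)})+\eta$ ends in $U_{j(S)}$.

This is possible by compactness. A control that works at one point works nearby, and it can be prolonged by zero.

Let $N$ be large and put $\varepsilon=\varepsilon_N$, so that $N=e^{c/\varepsilon}$. For $N/2\le n\le N$, Lemma 1(b) gives

$$\mathbb P(Y_{n+1}\in U\mid Y_n=x)\ge e^{-\eta/\varepsilon},\qquad x\in C_0, \tag{12}$$

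$$\mathbb P(Y_{n+1}\in U_{j(S)}\mid Y_n=x)\ge e^{-[2(h_S-V_{i(S)})+\eta]/\varepsilon},\qquad x\in U_{i(S)}. \tag{13}$$

STEP 3 (Climbing). Put $\Theta=\lceil e^{2\eta/\varepsilon}\rceil$. We claim that, for $n\ge N/2$, $x\in U_l$ and $h\le\bar h$,

$$\mathbb P\Big(\sup_{[t_n,t_{n+\Theta}]}V(X)\ge h\ \Big|\ Y_n=x\Big)\le e^{[-2(h-V_l)+O(\eta)]/\varepsilon}. \tag{14}$$

Remove from $[V_l+\eta,h]$ the open $\eta$-neighborhoods of the critical values, and discard the components shorter than $\eta$. A bounded number of intervals $[b,b']$ remain, of total length at least $h-V_l-O(\eta)$.

For one such interval, let $\beta=2(1-\eta)/\varepsilon$ and $f(v)=\chi(v)e^{\beta(v-b)}$. Here $\chi$ is smooth and nondecreasing, vanishes below $b$, and equals $1$ above $b+\eta$. On $\{b+\eta\le V\le b'\}$, the drift of $f(V(X))$ is

$$\beta f(V)\Big[-\big(1-\tfrac12\beta\sigma^2\big)|\nabla V|^2+\tfrac12\sigma^2\Delta V\Big].$$

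This is nonpositive for large $N$, because $\sigma^2\le(1+o(1))\varepsilon$ and $|\nabla V|$ is bounded below there. On $\{V\le b+\eta\}$, the drift is at most $\mathscr C\sigma^2\beta^2e^{\beta\eta}$, because $f'\ge0$.

By optional stopping, the probability of going from $\{V\le b\}$ to level $b'$ within the time window is at most

$$\mathscr C\varepsilon L\Theta\beta^2e^{\beta\eta}e^{-\beta(b'-b)}\le e^{[-2(b'-b)+O(\eta)]/\varepsilon}.$$

Multiplying these bounds by the strong Markov property proves (14).

STEP 4 (Counting crossings). Start from $Y_{n_0}=x$, with $N/2\le n_0<N$. Let $\tau$ be the first $n>n_0$ at which $Y_n\in U_0$, or $n=N$, or a run of $\Theta$ consecutive indices outside $U$ is completed. Put

$$g_i=E\,\#\{n\in[n_0,\tau):Y_n\in U_i\},\qquad f_i=g_ie^{2V_i/\varepsilon}.$$

Note that $f_0\le1$.

Fix $S$. Let $D$ count the $n\in[n_0,\tau)$ with $Y_n\in U_{i(S)}$ and $Y_{n+1}\in U_{j(S)}$. Let $D'$ count the $n\in[n_0,\tau)$ such that $Y_n\in U_{S^c}$ and $\sup_{[t_n,t_{n+\Theta}]}V(X)\ge h_S$.

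Before $\tau$, successive visits to $U$ are at most $\Theta$ apart. Between two indices counted by $D$, there are two successive visits going from $U_{S^c}$ to $U_S$. By Step 1, the first of them is counted by $D'$. If $x\in U_0$, the same happens before the first index counted by $D$. Thus

$$D\le D'+\mathbf 1_{\{x\notin U_0\}}.$$

Taking expectations and using (13) and (14), we get

$$f_{i(S)}\le e^{O(\eta)/\varepsilon}\Big(\sum_{l\in S^c}f_l+e^{2\bar h/\varepsilon}\mathbf 1_{\{x\notin U_0\}}\Big).$$

Apply this with $S=\{1,\dots,p\}$, remove $i(S)$ from $S$, and repeat. After $p$ steps, uniformly in $n_0$ and $x$,

$$\sum_{i\ge1}g_i\le\begin{cases}e^{[-4h_0+O(\eta)]/\varepsilon},&x\in U_0,\\ e^{[2\bar h+O(\eta)]/\varepsilon},&x\notin U_0.\end{cases} \tag{15}$$

STEP 5 (Conclusion). Let $\Omega_N$ be the event that any $\Theta$ consecutive indices in $[N/2,N]$ include a visit to $U$. By (12),

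$$\mathbb P(\Omega_N^c)\le\sum_{N/2\le n\le N}\mathbb P(Y_n\notin C_0)+N(1-e^{-\eta/\varepsilon})^{\Theta-1},$$

which decays faster than any power of $N$. On $\Omega_N$, consider the visits to $U_0$ during $[N/2,N-1]$.

*There is no visit.* Then there are at least $N/(4\Theta)$ visits to $U\setminus U_0$. By (15) and Markov's inequality, this has probability at most $e^{[-1+O(\eta)]/\varepsilon}$.

*The last visit is at some $n<N-\Theta$.* Starting from $n$, we then have $\tau=N$, with at least $(N-1-n)/(2\Theta)$ visits to $U\setminus U_0$ before $\tau$. Applying (15) and summing over $n$ bounds the probability by

$$2\Theta(1+\ln N)\,e^{[-4h_0+O(\eta)]/\varepsilon}.$$

*There is a visit in $[N-\Theta,N-1]$.* Apply (14) at the first such visit. Outside an event of probability $e^{[-2h_0+O(\eta)]/\varepsilon}$, we have $V(X)<h_0$ from then until $t_N$. By (11), $|Y_N|\le\varepsilon_N$.

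For $\eta$ small enough, these bounds give $p_N=O(N^{-\alpha})$ with $\alpha>0$. Lemma 6 completes the proof of Theorem 1. □

### 3.3. Proof of Theorem 2

LEMMA 7. *Assume A2. Let $\|a\|_k\le1$ and $\gamma_1<\gamma_2$. Suppose that:*

(i) *some $a$-path from $z$ of cost less than $\gamma_1$ ends in $\mathcal A(0)$;*

(ii) *every $a$-path from $0$ of cost at most $\gamma_2$ ends in $\mathcal A(0)$.*

*Then $R_*\le\kappa\gamma_1^{m/2}$.*

PROOF. Use (10) with $c>\gamma_1$, and fix $\gamma\in(\gamma_1,\gamma_2)$. The endpoints in (ii) form a compact subset of $\mathcal A(0)$, by (4) and weak compactness of the set of controls. Lemma 1(a), (4) and (11) give, for large $n$,

$$\mathbb P(|Y_n|\le\varepsilon_n,\ |Y_{n+1}|>\varepsilon_{n+1})\le n^{-\gamma/c}.$$

Choose $\eta,r>0$ such that, from each point of $B(0,r)\cup B(z,r)$, an $a$-path of cost less than $\gamma_1-2\eta$ ends in $\mathcal A(0)$. By density and (7), from each point of $C_0$ an $a$-path of cost less than $\eta$ ends in $\mathcal A(0)\cup\mathcal A(z)$. For large $n$, a rest carries any fixed compact subset of this union into the two balls.

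Applying Lemma 1(b) to two successive pulses, and then (11), we obtain

$$\mathbb P(|Y_{n+2}|\le\varepsilon_{n+2}\mid Y_n=x)\ge n^{-\gamma_1/c},\qquad x\in C_0.$$

Therefore $p_{n+2}\le(1-n^{-\gamma_1/c})p_n+\mathscr Cn^{-\gamma/c}$. Iterating over $[N/2,N]$ gives

$$p_N\le(1-N^{-\gamma_1/c})^{N/4-1}+\mathscr CN^{-(\gamma-\gamma_1)/c}.$$

By Lemma 6, $R_*\le\kappa c^{m/2}$. Let $c\downarrow\gamma_1$. □

To prove Theorem 2, take $\Gamma(z)<\gamma_1<\gamma_2<\Gamma(0)$. Choose an escape path from $z$ with $\|a\|_k\le1$ and cost less than $\gamma_1$. Its endpoint either lies in $\mathcal A(0)$ or flows to $\xi\in\partial\mathcal A(0)$.

In the second case, fix a small $\theta$, follow the flow for a long time, and enter $\mathcal A(0)$ by a kick of mass $\theta$ and arbitrarily small cost. After the profile is divided by $1+\theta$, the cost is still less than $\gamma_1$.

So (i) holds, and (ii) holds by the definition of $\Gamma(0)$. Letting $\gamma_1\downarrow\Gamma(z)$ gives $R_*\le\kappa\Gamma(z)^{m/2}$. Theorem 1 gives the reverse inequality. □

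## 4. Proof of the curvature criterion

In Sections 4.1–4.3, $H$ is invertible, so $m=2$ and $\kappa_0=\kappa=\frac12\operatorname{tr}H$. Put

$$\bar a=\Big(\int_0^\infty k\Big)^{-1}=\frac{4\kappa}{d},\qquad\text{so that}\qquad \frac{\kappa\Lambda}{\bar a}=\frac{d\Lambda}4.$$

### 4.1. The logarithmic schedules

For small $r,c'>0$, we have $|\nabla V|^2\ge c'V$ outside a compact subset of $\{V\ge r\}$. Under $\sigma_c$, Itô's formula shows that $M_j(t)=E[V(X_t)^j]$ satisfies

$$M_j'\le-c'M_j+\mathscr C\sigma_c^2M_{j-1}+\mathscr C\,\mathbb P(V(X_t)\ge r),\qquad j=1,2.$$

The tail bound in (2) gives $M_j=O(\sigma_c^{2j})$. So $\sigma_c^{-2}(t)V(X_t)$ is uniformly integrable, and the weak limit in (2) gives $R(\sigma_c)=dc/4$.

### 4.2. Proof of Theorem 3(a)

LEMMA 8. *Let $\tilde V$ be $C^2$ on $\mathbb R^d$, with $D^2\tilde V\le\lambda_-\mathrm{Id}$. Let $\varphi$ solve (3) for $\tilde V$, with $\|a\|_k\le1$, starting at a critical point of $\tilde V$. Then*

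$$I(u)\ge\frac2{\bar a}\big[\tilde V(\varphi(L))-\tilde V(\varphi(0))\big].$$

PROOF. Write $\lambda=\lambda_-$.

STEP 1. The function $\tilde k(t)=e^{2\lambda t}k(t)$ is nonincreasing, with $\tilde k(0)=1$. Put $f=-\tilde k'\ge0$, so that $\tilde k=1-1*f$. The locally finite positive measure $\tilde\nu=\sum_{j\ge0}f^{*j}$ satisfies $\tilde k*\tilde\nu=1$.

Hence $\nu=e^{-2\lambda t}\tilde\nu$ satisfies $k*\nu=e^{-2\lambda t}$. Integrating shows that $\nu$ has mass $\bar a/(2\lambda)$. Since $k*a\le1$,

$$\int_0^te^{-2\lambda(t-s)}a(s)\,ds=\nu*(k*a)(t)\le\frac{\bar a}{2\lambda}.$$

STEP 2. Fix $\theta\in(0,1)$, and put

$$\tilde a=\frac{2\lambda\theta}{\bar a}\,a,\qquad b(t)=\theta-\int_0^te^{-2\lambda(t-s)}\tilde a(s)\,ds.$$

Then $0\le b\le\theta$ and $\dot b\le2\lambda(1-b)-\tilde a$. We follow a sup-convolution of $\tilde V$ (see [10]) whose parameter is this remaining noise budget. Define $y$, $\pi$ and $\mathcal E$ by

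$$y-\frac b\lambda\nabla\tilde V(y)=\varphi,\qquad \pi=\nabla\tilde V(y),\qquad \mathcal E=\tilde V(y)-\frac b{2\lambda}|\pi|^2.$$

The map defining $y$ is the gradient of a strongly convex function. So $y$ is a well-defined $C^1$ function of $(\varphi,b)$, and it is absolutely continuous in time. Also $y(0)=\varphi(0)$ and $\mathcal E(0)=\tilde V(\varphi(0))$. The Hessian bound gives

$$\tilde V(\varphi)\le\tilde V(y)-\frac b\lambda|\pi|^2+\frac{b^2}{2\lambda}|\pi|^2\le\mathcal E,\qquad \langle\pi,\nabla\tilde V(\varphi)\rangle\ge(1-b)|\pi|^2.$$

On differentiating $\mathcal E$, the terms in $\dot\pi$ cancel, and

$$\dot{\mathcal E}=\langle\pi,\dot\varphi\rangle+\frac{\dot b}{2\lambda}|\pi|^2\le\sqrt a\,\langle\pi,u\rangle-\frac{\theta a}{\bar a}|\pi|^2\le\frac{\bar a}{4\theta}|u|^2.$$

Integrate and let $\theta\uparrow1$. □

An escape path from $z$ first leaves $\mathcal A(z)\cap\{V<V(\xi)\}$ at level $V(\xi)$. Under the hypothesis of (a), Lemma 8 applies up to that time and gives $\Gamma(z)\ge\Lambda/\bar a$. Theorem 1 and Section 4.1 yield $R_*=d\Lambda/4$. □

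### 4.3. Proof of Theorem 3(b) and (c)

STEP 1. Reverse the given flow line. This gives $\varphi$ on $\mathbb R$ with $\dot\varphi=\nabla V(\varphi)$, running from $z$ to $\xi$. The function $g=|\nabla V(\varphi)|^2$ has integral $\Lambda/2$, and $\dot g>2\lambda_+g$ on some interval.

Take a smooth nonzero $\psi\ge0$ with compact support in that interval, and put $b=-\dot\psi-2\lambda_+\psi$. Then

$$\int bg=\int\psi\,(\dot g-2\lambda_+g)>0.$$

For each eigenvalue $\mu$ of $H$,

$$\int_{-\infty}^te^{-2\mu(t-s)}b(s)\,ds=-\psi(t)-2(\lambda_+-\mu)\int_{-\infty}^te^{-2\mu(t-s)}\psi(s)\,ds\le0.$$

Thus $k*b\le0$. For small $\theta>0$, let $a=\bar a(1+\theta b)$. Restricted to any bounded interval containing the support of $\psi$, and shifted to start at $0$, this is a profile with $\|a\|_k\le1$.

STEP 2. The path $\varphi$ solves (3) with $u=2\nabla V(\varphi)/\sqrt a$. For small $\theta$, its cost on $\mathbb R$ is

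$$2\int\frac ga=\frac\Lambda{\bar a}-\frac{2\theta}{\bar a}\int bg+O(\theta^2)<\frac\Lambda{\bar a}.$$

Truncate $\varphi$ to a long interval. Join its ends, by segments of unit duration, to $z$ and to a point of $\mathcal A(0)$ near $\xi$. The added cost is arbitrarily small. So hypothesis (i) of Lemma 7 holds with some $\gamma_1<\Lambda/\bar a$.

Along any $a$-path, $\frac d{dt}V\le a|u|^2/4$. Leaving $\mathcal A(0)$ from $0$ therefore costs at least $2V(\xi)/\sup a$. For small $\theta$ this exceeds $\gamma_2=\Lambda/\bar a$, because $2V(\xi)>\Lambda$. Lemma 7 gives $R_*\le\kappa\gamma_1<d\Lambda/4$, which proves (b).

STEP 3. Let $d=1$. The open segment between $\xi$ and $z$ is a flow line, so (b) gives the necessity in (c).

Conversely, suppose that $V''\le V''(0)$ on this segment. Extend $V$ from the segment to a $C^2$ function on $\mathbb R$ obeying the same bound. Every escape path contains a piece running from $z$ to $\xi$ within the segment, and the restricted profile still has $\|a\|_k\le1$. Lemma 8 gives $\Gamma(z)\ge\Lambda/\bar a$, and we conclude as in Section 4.2. □

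### 4.4. Proof of Corollary 1

(a) Here $\|a\|_k=\int a$. On a piece of path running from $z$ to $\xi$ within $[\xi,z]$, the drift opposes the motion. Hence $w\le\int\sqrt a\,|u|\le\sqrt{2I(u)}$. With Lemma 2, this gives $\Gamma(z)=w^2/2$. Likewise $\Gamma(0)=\xi^2/2$. Apply Theorem 2 with $\kappa=b(m-1)!!$.

(b) Put $\lambda=V''(0)$, so that $\kappa=\lambda/2$ and $\bar a=2\lambda$. The argument of Step 3 above, applied on $[0,\xi]$, gives $\Gamma(0)\ge V(\xi)/\lambda$. By Lemma 2, $\Gamma(z)\le w^2/2$. If $w^2/2<V(\xi)/\lambda$, Theorem 2 gives $R_*\le\lambda w^2/4$. Otherwise, $R_*\le\Lambda/4<V(\xi)/2\le\lambda w^2/4$. □
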